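# Changing the Data Order with Small Epoch Counts Can Be Far Worse Than the Worst Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds for permutation-based SGD often allow an arbitrary permutation in every epoch, while the lower bounds they are compared with repeat one bad order. We ask whether these two worst cases coincide. They do not when the number of epochs $K$ is below the condition number $\kappa$. For smooth and strongly convex components, we determine the last-iterate rate, up to logarithmic factors, for every fixed number of order changes. Each change multiplies the worst-case optimality gap by $(\kappa/K)^2$, until the known upper bound for arbitrary permutations is reached. The hard instance is built from a ridge regression problem, and $O(\log\kappa)$ changes suffice to reach that bound. This explains the gap between the upper and lower bounds of Kim, Cha and Yun (2025): both are tight, but for different problems. The two worst cases can differ by a factor of nearly $\kappa$. We also show that averaging the end-of-epoch iterates restores the fixed-order guarantee for every sequence of permutations.

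## 1. Introduction

Consider the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).$$
Permutation-based SGD works in epochs, and in each epoch it takes one gradient step on every component. The order of these steps may be random, designed, or imposed by the way the data are stored. When nothing is known about the order, one wants a guarantee that holds for every sequence of permutations.

The usual benchmark for such a guarantee is Incremental Gradient Descent (IGD), which repeats a single order. It is tempting to regard IGD as the worst case, since repeating a bad order lets its bias accumulate. In the *large epoch regime* $K\gtrsim\kappa$ this view is correct. There the IGD lower bound of Kim et al. (2025) matches the arbitrary-permutation upper bound of Liu and Zhou (2024).

In the *small epoch regime* $K\lesssim\kappa$, the corresponding bounds for strongly convex components differ by a factor of up to $K^2/\kappa$. Kim et al. (2025, Appendix A.3) note that the worst case over fixed orders is at most the worst case over sequences of orders. We ask about the converse:

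> Can changing the order be worse than keeping even the worst order? If so, how much can each change cost?

### 1.1 Summary of Our Contributions

We call a change of permutation between consecutive epochs a *switch*.

**Table 1.** Optimality gap in units of $G_*^2/L$, for $\sqrt\kappa\le K\lesssim\kappa$ and $K\gtrsim\kappa/n$. Logarithmic factors are omitted, and $s$ is a constant.

| Orders | Output | Rate | Upper bound | Lower bound |
|---|---|---|---|---|
| Fixed | Last iterate | $(\kappa/K)^4$ | Theorem 3.3 | Kim et al. (2025) |
| $s$ switches | Last iterate | $\min\{(\kappa/K)^{4+2s},\ \kappa^3/K^2\}$ | Theorem 3.3 | Theorem 3.1 |
| Arbitrary | Last iterate | $\kappa^3/K^2$ | Mishchenko et al. (2020), Kim et al. (2025) | Corollary 3.2 |
| Arbitrary | Tail average | $(\kappa/K)^4$ | Theorem 4.1 | not studied |

- In Section 3.1, we show that each switch can cost a factor of order $(\kappa/K)^2$. One function and one sequence of permutations work against all constant step sizes.
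- In Section 3.2, we prove a matching upper bound for all smooth and strongly convex components, in any dimension.
- In Section 4, we show that averaging removes the cost of switching. We also derive consequences for the transition at $K\approx\kappa$ and for the Kaczmarz method.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Let $x^*$ minimize $F$, and put $\Delta(x)=F(x)-F(x^*)$ and $D=\|x_0-x^*\|$. The letter $c$ denotes a positive universal constant that may change from line to line. The symbols $\lesssim$ and $\gtrsim$ hide constants and polylogarithmic factors in $\kappa$, $K$ and $LD/G_*$. A subscript $s$ allows these factors to depend on $s$.

### 2.1 Definitions and Assumptions

**Assumption 2.1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Assumption 2.2.** For some $G_*>0$, we have $\|\nabla f_i(x^*)\|\le G_*$ for every $i\in[n]$.

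### 2.2 Algorithms

Given permutations $\sigma_1,\dots,\sigma_K$ of $[n]$ and a step size $\eta>0$, permutation-based SGD starts at $x_0^1=x_0$ and computes
$$x_i^k=x_{i-1}^k-\eta\nabla f_{\sigma_k(i)}(x_{i-1}^k)\quad(i\in[n]),\qquad x_0^{k+1}=x_n^k.$$
The number of switches is the number of $k<K$ with $\sigma_{k+1}\ne\sigma_k$. IGD and Single Shuffling have none.

### 2.3 What is known so far?

**Small epoch analysis.** Safran and Shamir (2021) began the study of this regime, for random orders. The two results closest to ours are the following.

**Proposition 2.3** (Kim et al., 2025, Theorem 3.3). *For $n\ge3$ and $K\le\kappa/(16\pi)$, there are a problem satisfying Assumptions 2.1 and 2.2 and an initial point such that IGD with any constant step size has*
$$\Delta(x_n^K)\ge c\,\frac{G_*^2}L\min\{(\kappa/K)^4,\ \kappa^2\}.$$

**Proposition 2.4** (Mishchenko et al., 2020, Theorem 5, extended to arbitrary permutations in Kim et al., 2025, Appendix C.2). *Under Assumptions 2.1 and 2.2, for $\eta\le1/L$, any permutations and any $k$,*
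$$\|x_n^k-x^*\|^2\le e^{-\eta\mu nk}D^2+\eta^2n^2LG_*^2/\mu.$$

After tuning $\eta$, Proposition 2.4 and smoothness give $\Delta(x_n^K)\lesssim L^2G_*^2/(\mu^3K^2)$. Converting distance to function value in this way is sharp only if the final error lies in a direction of curvature about $L$.

**Last-iterate analysis.** Liu and Zhou (2024) avoid that conversion and obtain $LG_*^2/(\mu^2K^2)$ for arbitrary permutations when $K\gtrsim\kappa$. Their analysis, like that of Cai and Diakonikolas (2024), needs $\eta\lesssim1/(nL)$. Liu (2026) and Chen and Zhang (2026) allow much larger steps, for the average and the last iterate respectively, but they use random permutations.

**Choosing the order.** Changing the order is usually studied as a way to accelerate (Rajput et al., 2022; Lu et al., 2022). Nguyen et al. (2026) bound the sensitivity of a single epoch to its order as $\eta\to0$. We are not aware of an earlier separation between fixed and changing worst-case orders for permutation-based SGD.

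**Products of projections.** Paszkiewicz (2012) and Kopecká and Müller (2014) use nonperiodic products of projections to carry a vector along an orthonormal sequence with little loss of norm. Evron et al. (2022) use slowly turning subspaces to cause forgetting within one pass. Our lower bound borrows these ideas. Here, however, every component must be used exactly once in each of many epochs.

### 2.4 Why Can a Switch Hurt?

The following picture is informal, and Appendix A makes it precise. Let $\gamma=\eta nL\approx\kappa/K$ be large.

In least squares, each step pulls the error toward the hyperplane orthogonal to the current feature vector. If consecutive features are close, the error follows these hyperplanes and loses little norm. The polygon of Kim et al. (2025) exploits the same effect. If the features make a loop of size $\theta$ in some direction, then $F$ has curvature about $L\theta^2$ in that direction. Yet an error in that direction loses only a fraction $\theta^2/\gamma$ per epoch.

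A loop also *rotates* the error, by the area it encloses. This is the classical holonomy of parallel transport on a sphere. A right triangle with legs $\theta<\theta'$ moves the error from the flatter direction to the steeper one in about $1/(\theta\theta')$ epochs. The total loss is about $\theta'/(\gamma\theta)$, so we can afford $\theta'\approx\gamma\theta$. This multiplies the function gap by $\gamma^2$.

The order decides which rotations are active. Going around a triangle twice rotates the error, while going around and then back does not. Each switch can therefore hand the error on to the next, steeper direction.

## 3. Order Switches in Small Epoch Regime

For an integer $s\ge0$, define
$$\mathcal R_s:=\frac{G_*^2}L\min\left\{\Big(\frac\kappa K\Big)^{4+2s},\ \frac{\kappa^3}{K^2},\ \kappa^2\right\}.$$
For $K\le\sqrt\kappa$ the last term is the smallest, and Proposition 2.3 already attains it. The range of interest is therefore $K\ge\sqrt\kappa$.

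### 3.1 The Cost of Switching

**Theorem 3.1.** *Let $n,s\ge1$, $B=10^6s^4$, and $\sqrt\kappa\le K\le\kappa/B$. There exist quadratic components on $\mathbb R^{s+4}$ satisfying Assumptions 2.1 and 2.2, an initial point with $D\le2\sqrt\kappa\,G_*/\mu$, and permutations with at most $s$ switches, such that every constant step size gives*
$$\Delta(x_n^K)\ge\frac c{s^{10}}\cdot\frac{G_*^2}L\min\left\{\Big(\frac\kappa K\Big)^4\Big(\frac\kappa{BK}\Big)^{2s},\ \frac{\kappa^3}{K^2}\right\}.$$
*The bound also holds if the step size varies between iterations within $[\frac1{\mu nK},\frac2L]$.*

The proof is in Appendix A.1. Two coordinates serve only to exclude very small and very large steps. The others form a ridge regression problem with one sample per component and noiseless labels, initialized at zero. Each order used differs from the stored order by reversing at most one contiguous block. When $nK\ge\kappa$, the last sentence of the theorem covers the classical schedules $\eta_t=\min\{1/L,\,a/(\mu t)\}$ with $a\ge1$.

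**Corollary 3.2.** *If $\sqrt\kappa\le K\le c\kappa/\log^4(2\kappa)$, there are a problem in dimension $O(\log\kappa)$ and permutations with $O(\log\kappa)$ switches such that every constant step size gives*
$$\Delta(x_n^K)\ge\frac c{\log^{10}\kappa}\cdot\frac{L^2G_*^2}{\mu^3K^2}.$$

Thus, for arbitrary permutations, the conversion from distance to function value after Proposition 2.4 loses only logarithmic factors.

### 3.2 A Matching Upper Bound

Let $\lambda:=2\log(2\kappa+LD/G_*)$.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold, $s\ge0$, and $8(s+1)\lambda\kappa/n\le K\le\kappa$. For any permutations with at most $s$ switches, the step size $\eta=\frac{(s+1)\lambda}{\mu nK}$ gives*
$$\Delta(x_n^K)\lesssim_s\mathcal R_s.$$

The proof, with explicit constants, is in Appendix B.1. Its main step shows that repeating one order for up to $K$ epochs multiplies the function gap by at most $O(\gamma^2\log^3(2K))$, apart from a noise term. This step needs only convexity and smoothness of the components.

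Proposition 2.3 and Theorems 3.1 and 3.3 together identify $\mathcal R_s$ as the worst-case rate for every fixed $s$, throughout $\kappa/n\lesssim_sK\le\kappa/(16\pi)$. In the part of this range not covered by Theorem 3.1, $\mathcal R_s$ and $\mathcal R_0$ differ by a factor depending only on $s$.

For example, let $K=\kappa^{5/6}$. In units of $G_*^2/L$, the rate is $\kappa^{2/3}$ with no switch, $\kappa$ with one switch, and $\kappa^{4/3}$ with two or more.

The separation occurs on a single problem. On the instance of Corollary 3.2, if $n\gtrsim\kappa/K$, then *each* of the $n!$ fixed orders attains $\mathcal R_0$ up to logarithms. The switching sequence is worse by a factor $\gtrsim K^2/\kappa$, whichever constant step size it uses.

## 4. Averaging and Further Consequences

### 4.1 Convergence with Tail Averaging

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and $16\lambda\kappa/n\le K\le\kappa$. Let $\eta=\frac{2\lambda}{\mu nK}$, and let $\bar x$ be the average of $x_n^k$ over $\lceil K/2\rceil\le k\le K$. For any permutations,*
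$$\Delta(\bar x)\lesssim\mathcal R_0.$$

The proof, in Appendix B.2, bounds the average of the gaps $\Delta(x_n^k)$. Switching can therefore produce a tall spike in the loss, but it cannot sustain one.

### 4.2 Comparison with Other Settings

**Large epoch regime.** At $K=\kappa/\mathrm{polylog}(\kappa)$, Corollary 3.2 gives a gap $\gtrsim G_*^2/\mu$. At $K=\kappa\cdot\mathrm{polylog}(\kappa)$, Liu and Zhou (2024) guarantee a gap $\lesssim G_*^2/L$. The worst case over arbitrary permutations thus falls by a factor of nearly $\kappa$ while $K$ grows by a polylogarithmic factor. The fixed-order rate has no such drop.

**Kaczmarz method.** For a consistent linear system with unit rows, this method projects onto one equation at a time. With any fixed order, the mean squared residual after $K$ epochs is $O(n^{3/2}D^2/\sqrt K)$ (Evron et al., 2022). No bound that is polynomial in $n$ and decays polynomially in $K$ holds for changing orders.

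**Corollary 4.2.** *For every sufficiently large $K$, there are a consistent system with $n=O(\log^4K)$ unit rows, an initial point with $D>0$, and permutations with $O(\log K)$ switches, such that the mean squared residual after $K$ Kaczmarz epochs is at least $cD^2/\log^5K$.*

## 5. Conclusion

With few epochs, IGD is not the worst permutation-based method. Each change of order can multiply the last-iterate gap by $(\kappa/K)^2$, this factor is sharp up to logarithms, and averaging removes it.

We have not optimized the constants, and the logarithmic loss in Theorem 3.3 grows with $s$. We leave two questions open. One is the exact shape of the transition near $K=\kappa$. The other is the dependence on $P$ under the stronger assumption $\|\nabla f_i-\nabla F\|\le G+P\|\nabla F\|$, since our construction controls the component gradients only at the optimum.

## A. Proofs for Lower Bounds

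Let $u,e_0,\dots,e_s$ be an orthonormal basis of $\mathbb R^{s+2}$, and put $\mathbf 1=e_0+\dots+e_s$. For $s\ge1$ we have $\|\mathbf 1\|\le\sqrt{2s}$. Given feature vectors $a_1,\dots,a_n$, write
$$\Sigma=\frac1n\sum_ia_ia_i^\top,\qquad\|x\|_\Sigma^2=x^\top\Sigma x.$$
Given also $K$ permutations, let $N=nK$ and let $b_1,\dots,b_N$ be the features in the order in which they are visited.

All our lower bounds follow from the next lemma, which is proved in Appendix A.3.

**Lemma A.1.** *Let $s\ge1$, $B=10^6s^4$, $\rho\ge1$, $K\ge B\rho$ and $n\ge12s$. Set*
$$\bar\theta=\sqrt{2s/B},\qquad\theta_0=\sqrt{2s\rho/K}\le\bar\theta,\qquad\theta_j=\min\{\rho^j\theta_0,\ \bar\theta\}.$$
*There are vectors $a_1,\dots,a_n\in\mathbb R^{s+2}$, each of norm one or zero, and $K$ permutations with at most $s$ switches, such that:*

*(a) $\sum_{j=0}^s\theta_j^2\langle e_j,x\rangle^2\le144s\,\|x\|_\Sigma^2$ for all $x$.*

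*(b) $\max_i|\langle a_i,x\rangle|\le50\sqrt s\,\|x\|_\Sigma$ for all $x$.*

*(c) For any $\alpha_1,\dots,\alpha_N\in[\frac{B\rho}{4n},1]$, the matrices $Q_t=I-\alpha_tb_tb_t^\top$ satisfy*
$$\langle e_s,\ Q_N\cdots Q_{t+1}\mathbf 1\rangle\ge\tfrac34\qquad(0\le t\le N).$$

*If $6s$ divides $n$, no $a_i$ is zero.*

### A.1 Proof of Theorem 3.1

Following Safran and Shamir (2021) and Kim et al. (2025), we place three problems on separate coordinates:

- $F_1$ handles $\eta<\frac1{\mu nK}$.
- $F_2$ handles $\eta\in[\frac1{\mu nK},\frac2L]$.
- $F_3$ handles $\eta>\frac2L$.

We add the three problems component by component. The iterates then evolve independently in the three blocks, and the optimality gaps add. The components of $F_1$ and $F_3$ have zero gradient at the optimum, so Assumption 2.2 needs checking only for $F_2$. Since $K\ge\sqrt\kappa$, the claimed bound is at most $cLG_*^2/\mu^2$.

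#### A.1.1 Construction of $F_1$

Let every component be $\frac\mu2x^2$, and start at $x_0=\sqrt\kappa\,G_*/\mu$. The final iterate is at least $(1-1/N)^Nx_0\ge x_0/4$. The gap is at least $LG_*^2/(32\mu^2)$.

#### A.1.2 Construction of $F_2$

If the middle interval is empty, take every component to be $\frac\mu2\|x\|^2$ and start at zero. Otherwise $n\ge\kappa/(2K)\ge B/2\ge12s$. Put $\rho=\kappa/(BK)\ge1$. The condition $K\ge\sqrt\kappa$ is exactly $K\ge B\rho$, so Lemma A.1 applies. Use its features and permutations, and define
$$f_i(x)=\frac L8\langle a_i,\ x-r\mathbf 1\rangle^2+\frac\mu2\|x\|^2,\qquad r=\frac{\theta_0G_*}{1700\,s^{3/2}\mu},\qquad x_0=0.$$
Assumption 2.1 holds because $\kappa\ge4$. We work with the variable $w=r\mathbf 1-x$.

**The optimum.** The optimal point satisfies $(\frac L4\Sigma+\mu I)w^*=\mu r\mathbf 1$. Taking the inner product with $w^*$, then using Cauchy–Schwarz and (a), we get
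$$\frac L4\|w^*\|_\Sigma^2\le\mu r\langle\mathbf 1,w^*\rangle\le\mu r\cdot\frac{\sqrt{2s}}{\theta_0}\cdot12\sqrt s\,\|w^*\|_\Sigma.$$
Hence
$$\|w^*\|_\Sigma\le\frac{68sr}{\kappa\theta_0}.\tag{1}$$
Since $\nabla F_2(x^*)=0$, we have $\nabla f_i(x^*)=\frac L4(\Sigma-a_ia_i^\top)w^*$. By (b) and (1),
$$\|\nabla f_i(x^*)\|\le\frac L2\max_l|\langle a_l,w^*\rangle|\le\frac{1700\,s^{3/2}\mu r}{\theta_0}=G_*.$$
This verifies Assumption 2.2. By (a), (1) and the identity $\kappa\theta_0^2=2sB\rho^2$,
$$|\langle e_s,w^*\rangle|\le\frac{816\,s^{3/2}r}{\kappa\theta_0^2}\le\frac r4.\tag{2}$$
Also $x^*=(\frac L4\Sigma+\mu I)^{-1}\frac L4\Sigma\,r\mathbf 1$, so $\|x^*\|\le r\|\mathbf 1\|\le G_*/\mu$.

**The iterates.** A step of size $\eta_t\in[\frac1{\mu nK},\frac2L]$ gives
$$w_t=(1-\eta_t\mu)Q_tw_{t-1}+\eta_t\mu\,r\mathbf 1,\qquad\alpha_t=\frac{\eta_tL}{4(1-\eta_t\mu)}.$$
Since $\eta_t\mu\le\frac12$, we have $\frac{B\rho}{4n}=\frac\kappa{4nK}\le\alpha_t\le1$. Because $w_0=r\mathbf 1$, unrolling shows that $w_N$ is a convex combination of the vectors $rQ_N\cdots Q_{t+1}\mathbf 1$ for $0\le t\le N$. Thus (c) gives $\langle e_s,w_N\rangle\ge3r/4$.

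Combining this with (2) and (a), the gap is at least
$$\frac L8\|w_N-w^*\|_\Sigma^2\ge\frac L8\cdot\frac{\theta_s^2}{144s}\cdot\frac{r^2}4=c\,\frac{LG_*^2}{\mu^2}\cdot\frac{\theta_0^2\theta_s^2}{s^4}.$$
Substituting
$$\theta_0^2=\frac{2s}B\cdot\frac\kappa{K^2},\qquad\theta_s^2=\frac{2s}B\min\Big\{\rho^{2s}\frac\kappa{K^2},\ 1\Big\}$$
yields the claimed bound.

#### A.1.3 Construction of $F_3$

Let every component be $\frac L2x^2$, and start at $x_0=G_*/\mu$. Since $|1-\eta L|\ge1$, the gap stays at least $LG_*^2/(2\mu^2)$.

The combined problem has dimension $s+4$ and satisfies $D^2\le(\kappa+2)G_*^2/\mu^2$. ∎

### A.2 Proofs of Corollaries 3.2 and 4.2

For Corollary 3.2, apply Theorem 3.1 with $s=\lceil\log_4\kappa\rceil$. For small enough $c$, the hypothesis gives $\kappa/(BK)\ge2$. Then $(\kappa/(BK))^{2s}\ge\kappa$, so the minimum equals $\kappa^3/K^2$.

For Corollary 4.2, apply Lemma A.1 with $s=\lceil\log_4K\rceil$, $\rho=2$ and $n=3B$. For large $K$ we have $K\ge2B$ and $\theta_s=\bar\theta$. Run the Kaczmarz method on the system $\langle a_i,x\rangle=0$ from $x_0=\mathbf 1$, so that $D^2=s+1$. Its updates are the matrices $Q_t$ with $\alpha_t=1$. By (c) and (a), the final mean squared residual is at least
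$$\frac9{16}\cdot\frac{\bar\theta^2}{144s}=\frac1{128B}\ge\frac{cD^2}{s^5}.\qquad∎$$

### A.3 Technical Lemmas

For a vector $a$ of norm one or zero, let $H_a=I-2aa^\top$. We compare gradient steps with these reflections, whose products can be computed exactly.

**Lemma A.2.** *For $0<\alpha\le1$ and all $y,z$,*
$$\|(I-\alpha aa^\top)y-H_az\|^2\le\|y-z\|^2+\frac1\alpha\|H_az-z\|^2.$$

*Proof.* The case $a=0$ is trivial. Otherwise let $p=\langle a,y-z\rangle$ and $q=\langle a,z\rangle$. The part of $y-z$ orthogonal to $a$ is unchanged. Its coordinate along $a$ changes from $p$ to $(1-\alpha)p+(2-\alpha)q$. By convexity of the square,
$$\big((1-\alpha)p+(2-\alpha)q\big)^2\le(1-\alpha)p^2+\frac{(2-\alpha)^2q^2}\alpha\le p^2+\frac{4q^2}\alpha.$$
Finally, $\|H_az-z\|=2|q|$. ∎

Now take the parameters of Lemma A.1, and note that $\bar\theta<1/100$. Let $m=\lfloor n/(6s)\rfloor$, so that $m\ge2$ and $m\ge n/(12s)$.

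For unit vectors $p,q$ at angle $\omega\in(0,\pi/2]$, let $\xi:[0,\omega]\to\mathbb R^{s+2}$ be the unit-speed great-circle arc from $p$ to $q$. Denote by $[p,q]$ the list of the $m$ vectors $\xi((l-\frac12)\omega/m)$, $l\in[m]$.

Put $p_j=\cos\theta_j\,u+\sin\theta_j\,e_j$. For $j\in[s]$, let $W_j$ be the concatenated list
$$W_j=[u,p_{j-1}],\ [p_{j-1},p_j],\ [p_j,u].$$

**Lemma A.3.** *Applied in order, the reflections of $W_j$ act on $u^\perp$ as a rotation from $e_{j-1}$ toward $e_j$ by an angle $\psi_j\in[0.4\,\theta_{j-1}\theta_j,\ \theta_{j-1}\theta_j]$, and they fix every other $e_l$. If the starting vector $z\in u^\perp$ has norm one, each reflection moves the current vector by at most*

- *$2\theta_j/m$ in general;*
- *$2\theta_{j-1}/m$ if $z\perp e_j$;*
- *$0$ if $z\perp e_{j-1},e_j$.*

*Proof.* First consider one arc $[p,q]$ and a vector $z\perp p$. Write $z=\zeta\,\xi'(0)+z^\perp$, where $z^\perp\perp p,q$ and $\zeta=\langle z,q\rangle/\sin\omega$. The reflections fix $z^\perp$, and
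$$H_{\xi(\varphi)}\,\xi'(\varphi-\delta)=\xi'(\varphi+\delta).$$
After $l$ reflections the vector is therefore $\zeta\,\xi'(l\omega/m)+z^\perp$. Each move has length at most $|\zeta|\omega/m$. The final vector is orthogonal to $q$ and equals
$$z-\frac{\langle z,q\rangle}{1+\langle p,q\rangle}(p+q).\tag{3}$$

Abbreviate $e=e_{j-1}$, $e'=e_j$, $\theta=\theta_{j-1}$ and $\theta'=\theta_j$. Put $v=\cos\theta\,e-\sin\theta\,u$ and $v'=\cos\theta'e'-\sin\theta'u$. Define $\psi=\psi_j\in(0,\pi/2)$ by
$$\cos\psi=\frac{\cos\theta+\cos\theta'}{1+\cos\theta\cos\theta'},\qquad\sin\psi=\frac{\sin\theta\sin\theta'}{1+\cos\theta\cos\theta'}.$$
Applying (3) along the three arcs gives
$$e\mapsto v\mapsto\cos\psi\,e+\sin\psi\,v'\mapsto\cos\psi\,e+\sin\psi\,e',$$
$$e'\mapsto e'\mapsto-\sin\psi\,e+\cos\psi\,v'\mapsto-\sin\psi\,e+\cos\psi\,e'.$$
Every reflection fixes the vectors orthogonal to $u,e,e'$. This proves the rotation claim and the third movement bound. The range of $\psi$ follows from $\sin\psi\le\psi\le\tan\psi$ and $\theta,\theta'<1/100$.

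Each arc has length at most $2\theta'$, which gives the first movement bound. For the second, it suffices to follow $e$. Its moves on the three arcs have length at most
$$\frac\theta m,\qquad\frac\omega{\sin\omega}\cdot\frac{\sin\theta\cos\theta'}m,\qquad\frac{\theta'\sin\psi}m,$$
where $\omega$ is the length of the middle arc. All three are at most $2\theta/m$. ∎

**Proof of Lemma A.1.**

**Step 1: Data and orders.** Let $\overleftarrow{W_j}$ be $W_j$ in reverse. The list $a_1,\dots,a_n$ is
$$W_1,\ \overleftarrow{W_1},\ \dots,\ W_s,\ \overleftarrow{W_s},$$
followed by $n-6sm\le n/2$ zero vectors. Let $\tau_0$ be the identity permutation. For $j\in[s]$, let $\tau_j$ reverse the block $\overleftarrow{W_j}$, so that $W_j$ is visited twice.

For $j\in[s]$, set
$$k_j=\Big\lfloor\frac\pi{4\psi_j}\Big\rfloor\le\frac2{\theta_{j-1}\theta_j}.$$
Then $\sum_{j\ge1}k_j\le2s/\theta_0^2\le K$. Put $k_0=K-\sum_{j\ge1}k_j$. For $j=0,1,\dots,s$ in turn, *stage $j$* uses $\tau_j$ for $k_j$ epochs. There are at most $s$ switches. Since $\theta_j\le\rho\theta_{j-1}$,
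$$\sum_{j=0}^sk_j\theta_j^2\le K\theta_0^2+2s\rho=4s\rho.\tag{4}$$

**Step 2: Proof of (a).** Write $x_u=\langle u,x\rangle$ and $x_j=\langle e_j,x\rangle$. For each $j\in\{0,\dots,s\}$, the vectors of $[u,p_j]$ occur at least twice in the data.

Their angles $\varphi_l=(l-\frac12)\theta_j/m$ have empirical variance $\theta_j^2(1-m^{-2})/12\ge\theta_j^2/16$. Applying $\tan$ increases all pairwise distances, so it does not decrease the variance. Therefore
$$\sum_{l=1}^m(x_u\cos\varphi_l+x_j\sin\varphi_l)^2\ge\cos^2\theta_j\sum_{l=1}^m(x_u+x_j\tan\varphi_l)^2\ge\frac{m\theta_j^2x_j^2}{24}.$$
Summing over $j$ gives $\|x\|_\Sigma^2\ge\frac m{12n}\sum_j\theta_j^2x_j^2$, which implies (a).

**Step 3: Proof of (b).** Each nonzero feature has the form $a_i=\nu_i(u+d_i)$. Here $\nu_i\in[\cos\bar\theta,1]$, and $d_i$ lies in the convex hull of $0$ and the vectors $\tan\theta_j\,e_j$. By (a),
$$|\langle d_i,x\rangle|\le2\max_j\theta_j|x_j|\le24\sqrt s\,\|x\|_\Sigma.$$
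At least half of the features are nonzero, so one of these satisfies $|\langle a_i,x\rangle|\le\sqrt2\|x\|_\Sigma$. It follows that $|x_u|\le(2+24\sqrt s)\|x\|_\Sigma$. Now (b) follows from $|\langle a_i,x\rangle|\le|x_u|+|\langle d_i,x\rangle|$.

**Step 4: The reflected path.** Let $z_0=e_0$ and $z_t=H_{b_t}z_{t-1}$. Reflections are involutions, so $\overleftarrow{W_l}$ exactly retraces the moves of $W_l$. Hence an epoch of stage $0$ acts as the identity. An epoch of stage $j\ge1$ rotates $e_{j-1}$ toward $e_j$ by $2\psi_j$.

Stage $j\ge1$ starts with zero $e_j$-coordinate, and its total angle $2k_j\psi_j$ lies in $(\pi/2-2\psi_j,\ \pi/2]$. Consequently, at every epoch boundary $z_t$ is a unit vector in $u^\perp$ with nonnegative coordinates, so $\langle z_t,\mathbf 1\rangle\ge1$ there. Moreover,
$$\langle z_N,e_s\rangle=\prod_{j=1}^s\sin(2k_j\psi_j)\ge1-2\sum_{j=1}^s\psi_j^2.$$
This gives
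$$\|z_N-e_s\|^2\le4s\bar\theta^4\le10^{-4}/s.\tag{5}$$

During stage $j$, every block $W_l$ is entered at a unit vector in $\mathrm{span}(e_0,\dots,e_j)$. Apply the three bounds of Lemma A.3 to $l\le j$, $l=j+1$ and $l>j+1$ respectively. They show that every move in stage $j$ has length at most $2\theta_j/m$. An epoch has at most $6sm$ nonzero moves, so (4) gives
$$\sum_{t=1}^N\|z_t-z_{t-1}\|^2\le\frac{24s}m\sum_{j=0}^sk_j\theta_j^2\le\frac{1152\,s^3\rho}n.\tag{6}$$
The path has length at most $12s\bar\theta$ within each epoch. Thus, for every $t$,
$$\langle z_t,\mathbf 1\rangle\ge1-12s\bar\theta\sqrt{2s}=1-0.024.\tag{7}$$

**Step 5: Proof of (c).** Run the process backward, with $y_N=e_s$ and $y_{t-1}=Q_ty_t$. We also have $z_{t-1}=H_{b_t}z_t$. By Lemma A.2, (5) and (6), for every $t$,
$$\|y_t-z_t\|^2\le\frac{10^{-4}}s+\frac{4n}{B\rho}\cdot\frac{1152\,s^3\rho}n\le\frac{0.005}s.$$
Hence $|\langle y_t-z_t,\mathbf 1\rangle|\le0.1$. The matrices $Q_t$ are symmetric, so (7) gives
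$$\langle e_s,\ Q_N\cdots Q_{t+1}\mathbf 1\rangle=\langle y_t,\mathbf 1\rangle\ge1-0.024-0.1>\tfrac34.\qquad∎$$

## B. Proofs for Upper Bounds

Throughout this appendix, put
$$T=\eta n,\qquad\gamma=LT,\qquad\varepsilon=5\gamma^2G_*^2/L,\qquad\ell=\lceil\log_2K\rceil+4.$$
The hypotheses of Theorems 3.3 and 4.1 imply $\eta\le1/(8L)$ and $\gamma\ge1$. Under these two conditions and Assumption 2.2, the following lemmas hold for convex $L$-smooth components. They are proved in Appendix B.3.

**Lemma B.1.** *Suppose that one epoch, in any order, leads from $y$ to $y^+$ using gradients $v_1,\dots,v_n$. Let $V^2=\frac1n\sum_i\|v_i\|^2$. For every $z$,*
$$\|y^+-z\|^2+\frac T{4L}V^2\le\|y-z\|^2+2T(\Delta(z)+\varepsilon),\tag{8}$$
$$F(y)-F(z)\le\frac{\|y-z\|^2-\|y^+-z\|^2}{2T}+2LT^2V^2.\tag{9}$$

**Lemma B.2.** *Let $y_k$ be obtained from $y_0$ by $k\le K$ epochs in one fixed order. Then*
$$\Delta(y_k)+\varepsilon\le3\gamma^2\ell^3\,(\Delta(y_0)+\varepsilon).$$

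We also use a consequence of Assumption 2.1. Each gradient step is a $(1-\eta\mu)$-contraction, and it moves $x^*$ by at most $\eta G_*$. The iterate $x$ after $t$ steps therefore satisfies
$$\|x-x^*\|\le e^{-\eta\mu t}D+G_*/\mu.\tag{10}$$
By the definition of $\lambda$, we have $\lambda\ge1$ and
$$e^{-\lambda}(D+2G_*/\mu)\le G_*/L,\qquad e^{-\lambda}D^2\le G_*^2/L^2.\tag{11}$$

### B.1 Proof of Theorem 3.3

Here $\gamma=(s+1)\lambda\kappa/K$. The epochs split into at most $s+1$ runs with a constant order. One of these runs has at least $K/(s+1)$ epochs.

The epoch map of this run is a contraction, so it has a fixed point $\bar y$. Repeating that order indefinitely in (10) shows $\|\bar y-x^*\|\le G_*/\mu$. Apply Lemma B.1 with $y=y^+=\bar y$ and $z=x^*$. Inequality (8) gives $V^2\le8L\varepsilon$, and then (9) gives $\Delta(\bar y)\le16\gamma^2\varepsilon$.

By (10), the run starts within distance $D+2G_*/\mu$ of $\bar y$. It multiplies this distance by at most $e^{-\lambda}$. By (11), it ends at a point $y$ with $\|y-\bar y\|\le G_*/L$. Smoothness and $\|\nabla F(\bar y)\|^2\le2L\Delta(\bar y)$ give
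$$\Delta(y)+\varepsilon\le2\Delta(\bar y)+L\|y-\bar y\|^2+\varepsilon\le34\gamma^2\varepsilon.$$
At most $s$ runs remain. Applying Lemma B.2 to each of them,
$$\Delta(x_n^K)\le170\,\gamma^4(3\gamma^2\ell^3)^s\,\frac{G_*^2}L.$$

For the other two terms of $\mathcal R_s$, use $\Delta(x)\le\frac L2\|x-x^*\|^2$ together with (11). Proposition 2.4 gives $\Delta(x_n^K)\le\kappa\gamma^2G_*^2/L$, and (10) gives $\Delta(x_n^K)\le2\kappa^2G_*^2/L$. Taking the minimum of the three bounds proves the theorem. ∎

### B.2 Proof of Theorem 4.1

Here $\gamma=2\lambda\kappa/K$. Let $y_k=x_n^k$, $k_0=\lceil K/2\rceil$ and $M=K-k_0+1\ge K/2$. For the analysis, append one further epoch in any order. Let $V_k$ be the quantity $V$ for the epoch that starts at $y_k$.

By Proposition 2.4, (11) and $TM\ge1/\mu$,
$$\|y_{k_0}-x^*\|^2\le\frac{G_*^2}{L^2}+\frac{\gamma^2G_*^2}{L\mu}\le\frac\varepsilon\mu\le TM\varepsilon.$$
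Summing (8) over $k_0\le k\le K$ with $z=x^*$ gives $\frac1M\sum_kV_k^2\le12L\varepsilon$. Summing (9) then gives
$$\frac1M\sum_{k=k_0}^K\Delta(y_k)\le\frac\varepsilon2+24\gamma^2\varepsilon\le125\,\gamma^4\frac{G_*^2}L.$$
By (10) and (11), each of these gaps is also at most $2\kappa^2G_*^2/L$. Finally,
$$\mathcal R_0=\frac{G_*^2}L\min\{(\kappa/K)^4,\ \kappa^2\},$$
because $\kappa^3/K^2$ is the geometric mean of these two terms. Convexity of $F$ completes the proof. ∎

### B.3 Technical Lemmas

**Proof of Lemma B.1.** Relabel the components so that the order is the identity. Write the iterates as $y=x_0,x_1,\dots,x_n=y^+$, so that $v_i=\nabla f_i(x_{i-1})$ and $\|x_i-y\|\le TV$. Let $\phi=\frac1n\sum_if_i(x_{i-1})$. Expanding each squared distance and using convexity gives
$$\|y^+-z\|^2\le\|y-z\|^2-2T(\phi-F(z))+\eta TV^2.\tag{12}$$
We bound $\phi$ from below in two ways.

First, let $g_i=\nabla f_i(x^*)$. Convexity and smoothness imply
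$$f_i(x_{i-1})\ge f_i(x^*)+\langle g_i,x_{i-1}-x^*\rangle+\frac1{2L}\|v_i-g_i\|^2.$$
Since $\sum_ig_i=0$, we may replace $x^*$ by $y$ in the sum of the inner products. Also $\|v_i-g_i\|^2\ge\frac12\|v_i\|^2-G_*^2$. Therefore
$$\phi-F(x^*)\ge\frac{V^2}{4L}-G_*TV-\frac{G_*^2}{2L}\ge\frac{3V^2}{16L}-\varepsilon,$$
where we used $G_*TV\le\frac{V^2}{16L}+4LT^2G_*^2$ and $\gamma\ge1$. Inserting this in (12), with $\eta\le1/(8L)$, proves (8).

Second, smoothness gives $f_i(y)\le f_i(x_{i-1})+\|v_i\|TV+\frac L2T^2V^2$. Hence
$$\phi\ge F(y)-TV^2-\tfrac L2T^2V^2.$$
Inserting this in (12), with $\eta\le T\le LT^2$, proves (9). ∎

**Proof of Lemma B.2.** Continue the sequence $y_0,y_1,\dots$ indefinitely in the same order, and put $E=\Delta(y_0)+\varepsilon$. Let $\mathbf v^l\in(\mathbb R^d)^n$ list the gradients used between $y_l$ and $y_{l+1}$. Equip such lists with the norm $|\mathbf v|^2=\frac1n\sum_i\|v_i\|^2$.

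The first two steps use time shifts and dyadic averages, which are standard tools in parabolic regularity theory. The third is the suffix argument of Shamir and Zhang (2013).

**Step 1: Comparing the run with its own shift.** Summing (8) with $z=y_0$ gives, for every $h\ge1$,
$$\|y_h-y_0\|^2\le2hTE,\qquad\sum_{l<h}|\mathbf v^l|^2\le8hLE.\tag{13}$$
By cocoercivity and $\eta\le1/L$, a step on $f_i$ applied to two points $x,x'$ decreases their squared distance by at least $\frac\eta L\|\nabla f_i(x)-\nabla f_i(x')\|^2$.

Since the order is fixed, the run started at $y_h$ is $y_h,y_{h+1},\dots$, and it uses the same component at every step as the run started at $y_0$. Summing the decreases along these two runs gives
$$\sum_{l\ge0}|\mathbf v^{l+h}-\mathbf v^l|^2\le\frac LT\|y_h-y_0\|^2\le2hLE.\tag{14}$$

**Step 2: A gradient bound for every epoch.** Fix $0\le k\le K$, and define
$$\mathbf m_j=2^{-j}\sum_{l=k}^{k+2^j-1}\mathbf v^l,$$
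so that $\mathbf m_0=\mathbf v^k$. By Cauchy–Schwarz and (14) with $h=2^j$,
$$|\mathbf m_{j+1}-\mathbf m_j|=2^{-j-1}\Big|\sum_{l=k}^{k+2^j-1}(\mathbf v^{l+2^j}-\mathbf v^l)\Big|\le\sqrt{LE/2}.$$
Let $J=\lceil\log_2K\rceil$, so that $k\le2^J$. By (13),
$$|\mathbf m_J|^2\le2^{-J}\sum_{l<2^{J+1}}|\mathbf v^l|^2\le16LE.$$
The triangle inequality now gives $|\mathbf v^k|\le(J+4)\sqrt{LE}=\ell\sqrt{LE}$.

**Step 3: From gradients to the last iterate.** By Step 2, the last term of (9) is at most $\delta:=2\gamma^2\ell^2E$ for each epoch starting at one of $y_0,\dots,y_K$.

The lemma is trivial for $k=0$, so fix $1\le k\le K$. For $0\le h\le k$, let
$$A_h=\frac1{h+1}\sum_{l=k-h}^kF(y_l).$$
Summing (9) over these epochs with $z=y_{k-h}$ gives $A_h\le F(y_{k-h})+\delta$. For $h\ge1$ it follows that
$$hA_{h-1}=(h+1)A_h-F(y_{k-h})\le hA_h+\delta.$$
Therefore
$$F(y_k)=A_0\le A_k+\delta\sum_{h=1}^k\frac1h\le F(y_0)+(2+\log k)\delta\le F(y_0)+\ell\delta.$$
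Hence $\Delta(y_k)+\varepsilon\le(1+2\gamma^2\ell^3)E\le3\gamma^2\ell^3E$. ∎
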